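# The sample complexity of convex optimization under sublinear expectation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider distributionally robust optimization with convex Lipschitz losses on a bounded convex subset of $\mathbb R^s$. The convex ambiguity set is known only through $N$ samples that are i.i.d. under Peng's sublinear expectation. Such samples do not identify the robust solution, so we ask for a decision that is nearly optimal for some distribution in the ambiguity set. We prove that the minimax error has order $\sqrt{s/N}$ when $s\le N/(\log N)^{16}$, and order $\log\log N/\log N$ when $s\ge N(\log N)^2$. Under classical independence it is $O(N^{-1/2})$ in every dimension. In the first range, minimizing the largest of a fixed number of group means attains the optimal order. In the second, a subgradient method with a random group size does. A lower bound of order $(\log N)^{-2}$ persists for smooth, strongly convex losses in dimension $2^{N+1}-1$.

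**Keywords** sublinear expectation, distributionally robust optimization, stochastic convex optimization, minimax rate

**MSC(2020)** 90C15, 90C25, 60G65, 62C20

## 1 Introduction

We study the distributionally robust optimization (DRO) problem
$$v^*=\min_{u\in U}\Phi(u),\qquad \Phi(u)=\hat E(\ell(u;\xi))=\sup_{P\in\mathcal P}F_P(u),\qquad F_P(u)=E_P(\ell(u;\xi)),\tag{1.1}$$
where $\xi$ takes values in a Borel subset $\Xi$ of a Euclidean space. The ambiguity set $\mathcal P$ is unknown. We observe samples $\xi^1,\dots,\xi^N$ that are i.i.d. under the sublinear expectation $\hat E$ in the sense of Peng [14]. Thus the conditional law of each sample, given the earlier ones, may be any member of $\mathcal P$. Our standing assumption is the following.

**Assumption 1.1.** *(a) $U$ is a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^s$.*

*(b) $\ell$ is bounded and measurable, and $\ell(\cdot;\xi)$ is convex and $1$-Lipschitz for every $\xi$.*

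*(c) $\mathcal P$ is nonempty and convex.*

Convexity of $\mathcal P$ is a normalization, since taking the convex hull does not change $\hat E$.

Building on the max-mean estimator of Jin and Peng [11], Cui and Chen [4] proposed to split $N=mn$ samples into $m$ consecutive groups and solve
$$\min_{u\in U}\max_{1\le k\le m}\Phi_{k,n}(u),\qquad \Phi_{k,n}(u)=\frac1n\sum_{i=1}^n\ell(u;\xi^{i+(k-1)n}).\tag{1.2}$$
Their convergence theorem is asymptotic and concerns an event of upper capacity one. Such an event need only be likely under some of the admissible laws. It is natural to ask what can be guaranteed under all of them, how many samples this takes, and whether another method would do better.

No method can guarantee a solution of (1.1) itself, because the samples may never show the worst distribution (Remark 2.2). The same obstacle arises in Peng's law of large numbers, where the sample mean is only guaranteed to approach the set of possible means. The corresponding measure of error in optimization is the *gap*
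$$\Gamma_{\mathcal P}(u)=\inf_{P\in\mathcal P}\Big(F_P(u)-\min_UF_P\Big).\tag{1.3}$$
It equals the largest amount by which a single competitor beats $u$ under every $P\in\mathcal P$. Its zeros are the maximal decisions of Walley [18]. The gap is at most $\Phi(u)-v^*$, with equality when the losses have no mean uncertainty (Proposition 2.1).

A *rule* $\hat u$ is a measurable, possibly randomized, map from $\Xi^N$ to $U$. It may depend on $(U,\Xi,\ell)$ but not on $\mathcal P$. Writing $\hat E_N$ for the joint sublinear expectation of the samples, we define the minimax error
$$R(N,s)=\sup_{U,\Xi,\ell}\ \inf_{\hat u}\ \sup_{\mathcal P}\ \hat E_N\big(\Gamma_{\mathcal P}(\hat u)\big),\tag{1.4}$$
where the suprema are subject to Assumption 1.1.

Two known facts suggest that $R(N,s)$ should have order $N^{-1/2}$. This is the rate in Peng's law of large numbers [7, 10]. It is also the dimension-free rate of stochastic convex optimization with classical i.i.d. samples [13, 16]. In the classical model, dimension-dependent lower bounds hold only for particular methods, such as sample average approximation [2, 3, 8].

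Two further lines of work are close to ours. Dawid and Tewari [5] allow arbitrary processes and measure excess risk under the average of all $N$ conditional laws. That error is at least (1.3), so lower bounds for it do not apply here. Qiao and Valiant [15], following Drucker [6], let a learner choose a time window and compete with the best model on that window. For a fixed finite class they obtain excess loss $O(\log\log N/\log N)$. Their lower bounds use the requirement that the learner commit before seeing the window. In (1.4), the rule sees all the data and is then judged under the most favourable member of $\mathcal P$.

Our main result, Theorem 5.4, shows that the classical rate fails for every rule:
$$R(N,s)\asymp\begin{cases}\sqrt{s/N}, & s\le N/(\log N)^{16},\\[1mm] \dfrac{\log\log N}{\log N}, & s\ge N(\log N)^2.\end{cases}\tag{1.5}$$
In more detail, we establish the following.

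(i) In the first range, the factor $\sqrt s$ cannot be avoided. For fixed $m$, the scheme (1.2) is minimax optimal up to a constant.

(ii) A guarantee that is uniform in the dimension exists. The number of samples it requires for accuracy $\varepsilon$ is $(1/\varepsilon)^{\Theta(1/\varepsilon)}$, in place of the classical $\Theta(\varepsilon^{-2})$.

(iii) Smoothness and strong convexity do not restore a polynomial dimension-free rate (Theorem 5.5).

Between the two ranges in (1.5), we determine $R(N,s)$ only up to a power of $\log N$. The lower bounds are the main contribution. The upper bounds adapt a standard chaining argument and the method of [15].

Section 2 describes the model and the tools, and Section 3 proves the upper bounds. Sections 4 and 5 prove the lower bounds in low and high dimension. Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B^d$ is the closed unit ball of $\mathbb R^d$, and $(v)_+=\max(v,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

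## 2 Preliminaries

### 2.1 Samples under sublinear expectation

Let $\mathcal Q_N(\mathcal P)$ be the set of laws on $\Xi^N$ generated by measurable kernels
$$P_t=P_t(\,\cdot\mid\xi^1,\dots,\xi^{t-1})\in\mathcal P,\qquad t=1,\dots,N,$$
and put $\hat E_N=\sup_{Q\in\mathcal Q_N(\mathcal P)}E_Q$. This is the usual realization of Peng's i.i.d. model; compare [10, Proposition 2.1]. The randomization of a rule is independent of the samples and is included in $E_Q$.

All our lower bounds use a finite set $\Xi$. In that case backward induction gives
$$\hat E_N\big(\varphi(\xi^1,\dots,\xi^N)\big)=\hat E_{N-1}\Big(\hat E(\varphi(x,\xi))\big|_{x=(\xi^1,\dots,\xi^{N-1})}\Big)$$
for every $\varphi$, which is exactly Peng's definition.

### 2.2 The gap

**Proposition 2.1.** *Let $\Delta=\sup_{u\in U}\big(\hat E(\ell(u;\xi))+\hat E(-\ell(u;\xi))\big)$. For every $u\in U$,*
$$\Gamma_{\mathcal P}(u)=\max_{v\in U}\inf_{P\in\mathcal P}\big(F_P(u)-F_P(v)\big),\tag{2.1}$$
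*and $\Gamma_{\mathcal P}(u)\le\Phi(u)-v^*\le\Gamma_{\mathcal P}(u)+\Delta$.*

*Proof.* The expression $F_P(u)-F_P(v)$ is affine in $P$, and is concave and continuous in $v$ on a compact convex set. The minimax theorem gives (2.1). The bound $\inf_P(F_P(u)-F_P(v))\le\Phi(u)-\Phi(v)$ gives the first inequality. The second follows from $\Phi(u)\le F_P(u)+\Delta$ and $\min_UF_P\le v^*$, which hold for every $P\in\mathcal P$. □

**Remark 2.2.** Take $U=[-1,1]$, $\Xi=\{-1,1\}$ and $\ell(u;\xi)=\xi u$. The constant sample $1,1,\dots$ is admissible both for $\mathcal P=\{\delta_1\}$ and for the set of all laws. The corresponding errors $\Phi(u)-v^*$ are $u+1$ and $|u|$, whose sum is at least $1$. So no rule solves (1.1) under all admissible laws.

The gap describes what remains possible. Suppose that $\mathcal P$ is weakly compact, and that $\ell$ is continuous and is strictly convex in $u$. The zeros of $\Gamma_{\mathcal P}$ are then the minimizers $u_P$ of $F_P$, $P\in\mathcal P$. A rule that is consistent for classical i.i.d. samples converges to $u_P$ under the admissible laws $P^{\otimes N}$. Hence it cannot be guaranteed to approach any smaller closed set. For $U=\Xi=\mathbb B^s$ and $\ell(u;\xi)=\|u-\xi\|^2/4$, the gap is a quarter of the squared distance to Peng's set of means.

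### 2.3 Classical tools

The following is the tail form of Dudley's inequality, combined with the usual covering bound for a ball.

**Proposition 2.3.** ([17, Theorem 8.1.6]) *Let $X$ be a process on $U$ with continuous paths. Suppose that $\Pr(|X(u)-X(v)|>r\|u-v\|)\le2e^{-nr^2/2}$ for all $u,v\in U$ and $r\ge0$. Then, for each $r\ge0$, with probability at least $1-2e^{-r^2}$,*
$$\sup_{u,v\in U}|X(u)-X(v)|\le C(\sqrt s+r)/\sqrt n.$$

**Proposition 2.4.** ([19]) *Let $u_1\in U$ and $\|g_k\|\le1$, and let $u_{k+1}$ be the projection of $u_k-2g_k/\sqrt K$ onto $U$. Then $\sum_{k=1}^K\langle g_k,u_k-v\rangle\le2\sqrt K$ for all $v\in U$.*

**Proposition 2.5.** ([1, Lemma 2.2], [17, Chapter 4]) *(a) If $X$ is uniform on the unit sphere of $\mathbb R^d$ and $\|v\|\le1$, then $\Pr(\langle X,v\rangle\ge r)\le e^{-dr^2/2}$ for $r\ge 0$.*

*(b) The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. The norm of a bilinear form is at most twice its maximum over a pair of such nets.*

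By (a) and a union bound, if $d\ge4\gamma^{-2}\log M$, then $\mathbb R^d$ contains $M$ unit vectors whose pairwise inner products are at most $\gamma$ in absolute value.

We use the following form of Le Cam's method.

**Lemma 2.6.** *Let $Q_0\in\mathcal Q_N(\mathcal P_0)$, and let $\bar Q$ be an average of finitely many laws $Q_\theta\in\mathcal Q_N(\mathcal P_\theta)$. Assume that the total variation distance between $Q_0$ and $\bar Q$ is at most $1/2$. Assume also that each $u\in U$ satisfies either $\Gamma_{\mathcal P_0}(u)\ge\varepsilon$, or $\Gamma_{\mathcal P_\theta}(u)\ge\varepsilon$ for all $\theta$. Then every rule has $\sup_{\mathcal P}\hat E_N(\Gamma_{\mathcal P}(\hat u))\ge\varepsilon/4$.*

*Proof.* The event $A=\{\Gamma_{\mathcal P_0}(\hat u)\ge\varepsilon\}$ satisfies $Q_0(A)+\bar Q(A^c)\ge1/2$. So either $Q_0(A)\ge1/4$, or $Q_\theta(A^c)\ge1/4$ for some $\theta$. □

In the constructions below, the radius of $U$ and the Lipschitz constant of $\ell$ are bounded by absolute constants. Rescaling then gives Assumption 1.1 and changes gaps by an absolute factor. Note also that $R(N,s)$ is nondecreasing in $s$.

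## 3 Convergence rates of two grouped-sample methods

For a nonempty set $I$ of times, write $F_I=|I|^{-1}\sum_{t\in I}F_{P_t}$. Since $\mathcal P$ is convex, every realization of $F_I$ has the form $F_P$ with $P\in\mathcal P$.

### 3.1 Groups of a fixed size

**Theorem 3.1.** *Let Assumption 1.1 hold, and let $N=mn$, $Q\in\mathcal Q_N(\mathcal P)$ and $r\ge0$. With $Q$-probability at least $1-2me^{-r^2}$, every solution $\hat u$ of (1.2) satisfies $\Gamma_{\mathcal P}(\hat u)\le C(\sqrt s+r)/\sqrt n$. In particular, any measurable choice of solution satisfies*
$$\hat E_N(\Gamma_{\mathcal P}(\hat u))\le C\sqrt{(s+\log m)/n}.$$

*Proof.* Let $I_k$ be the $k$-th group and put $X_k=F_{I_k}-\Phi_{k,n}$. The difference $X_k(u)-X_k(v)$ is an average of $n$ martingale differences, each with conditional range at most $2\|u-v\|$. By the Azuma–Hoeffding inequality, Proposition 2.3 applies to $X_k$.

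By the minimax theorem, there is a probability vector $\lambda$ such that $\hat u$ minimizes $\sum_k\lambda_k\Phi_{k,n}$. We have $\sum_k\lambda_kF_{I_k}=F_P$ for some $P\in\mathcal P$. For all $v\in U$,
$$F_P(\hat u)-F_P(v)\le\sum_k\lambda_k\big(X_k(\hat u)-X_k(v)\big).$$
A union bound over $k$ proves the first assertion, and integration in $r$ proves the second. □

For fixed $m$ and an infinite sample, the Borel–Cantelli lemma now shows that the gap tends to zero quasi-surely, that is, almost surely under every admissible law.

### 3.2 Groups of a random size

The next rule is the hybrid scheme of Qiao and Valiant [15], with subgradient steps in place of exponential weights. Each $\ell(\cdot;\xi)$ extends by infimal convolution to a convex $1$-Lipschitz function on $\mathbb R^s$. Let $g(u;\xi)$ be the subgradient of least norm of this extension.

Fix $u_1\in U$ and integers $K\ge2$, $L\ge1$ with $K^L\le N$. For $0\le j\le L$, split the first $K^L$ times into consecutive *$j$-groups* of size $K^j$.

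1. Choose $j\in\{1,\dots,L\}$ uniformly, and then a $j$-group $I$ uniformly. Let $I_1,\dots,I_K$ be the $(j-1)$-groups in $I$, in order.
2. Run the iteration of Proposition 2.4 with $g_k=|I_k|^{-1}\sum_{t\in I_k}g(u_k;\xi^t)$.
3. Return $\hat u=u_k$ for a uniformly chosen $k\in\{1,\dots,K\}$.

**Theorem 3.2.** *Under Assumption 1.1, this rule satisfies $\hat E_N(\Gamma_{\mathcal P}(\hat u))\le2/L+3/\sqrt K$. Hence $R(N,s)\le C\log\log N/\log N$ for all $N\ge3$ and all $s$.*

*Proof.* Subtracting $\ell(u_1;\xi)$ from the loss, we may assume that $\min_UF_I\in[-2,0]$ for all $I$. Fix $Q$. Let $V_j$ be the average of $E_Q\min_UF_I$ over the $j$-groups $I$.

Fix $j$ and $I$. The point $u_k$ is determined by the samples before $I_k$. Put
$$\bar g_k=|I_k|^{-1}\sum_{t\in I_k}E_{P_t}(g(u_k;\xi)),\qquad e_k=\bar g_k-g_k.$$
Then $\bar g_k$ is a subgradient of $F_{I_k}$ at $u_k$. The $e_k$ are martingale differences with $E_Q\|e_k\|^2\le1$. By Proposition 2.4, for all $v\in U$,
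$$\sum_k\big(F_{I_k}(u_k)-F_{I_k}(v)\big)\le2\sqrt K+\sum_k\langle e_k,u_k\rangle+\Big\|\sum_ke_k\Big\|.$$
Maximizing over $v$ and taking expectations gives
$$\frac1K\sum_kE_QF_{I_k}(u_k)\le E_Q\min_UF_I+\frac3{\sqrt K}.$$
Now $\Gamma_{\mathcal P}(u_k)\le F_{I_k}(u_k)-\min_UF_{I_k}$. So the expected gap, given $j$, is at most $V_j-V_{j-1}+3/\sqrt K$. Averaging over $j$ proves the first assertion.

For large $N$, take $K=\lceil(\log N)^2\rceil$ and $L=\lfloor\log N/\log K\rfloor$. For bounded $N$, use $\Gamma_{\mathcal P}\le2$. □

**Remark 3.3.** Changing distributions alone cause no loss. Suppose the samples are classically independent, with arbitrary laws in $\mathcal P$. Let $\hat u$ minimize $N^{-1}\sum_t\ell(u;\xi^t)+N^{-1/2}\|u\|^2$. Replacing one sample by an independent copy moves $\hat u$ by at most $N^{-1/2}$. The stability argument of [16] therefore bounds the expected excess risk under the average law by $2N^{-1/2}$. The lower bounds below are thus due to the dependence on the past that Peng's independence permits.

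## 4 The lower bound in low dimension

**Theorem 4.1.** *For all $N,s\ge1$, $R(N,s)\ge c\min\{\sqrt{s/N},(\log2s)^{-8}\}$.*

In the construction, early samples carry weak evidence about many directions, and later samples point to one of them. A rule cannot tell whether the evidence for that direction was real, or whether the direction was selected afterwards. We repeat this at all dyadic time scales down to a fixed depth, so that reweighting the samples does not help. The use of exponentially many nearly orthogonal directions comes from Feldman [8].

### 4.1 Construction

Let $s_0$ be a large absolute constant. Put $J=\lceil2\log_2s\rceil$ if $s\ge s_0$, and $J=0$ otherwise. For $1\le j\le J$, set
$$\varepsilon=c_0\min\{\sqrt{s/N},(\log2s)^{-8}\},\qquad\tau_j=\frac1{200j^2},\qquad\beta_j=\frac{2\varepsilon}{\tau_j^4}.$$
The absolute constant $c_0$ is chosen after $s_0$. We take it small enough that
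$$\varepsilon\le\tfrac12,\qquad\beta_j\le\tfrac12,\qquad\varepsilon^4N^22^{-J}\le\tfrac14.\tag{4.1}$$

For $0\le j\le J$, the *nodes* of depth $j$ are the sets of times $\{t:(k-1)2^{-j}<t/N\le k2^{-j}\}$, $1\le k\le2^j$. Nodes with different indices are regarded as distinct, and some may be empty. Nodes of depth $J$ are *leaves*. Every other node $a$ has an earlier child $a^-$ and a later child $a^+$.

Put
$$M_j=\big\lceil2^{2j+2}\exp(\beta_j^2\lceil N2^{-j}\rceil)\big\rceil,\qquad d_j=\big\lceil64\tau_j^{-4}\log(2^jM_j)\big\rceil.$$
Choose a set $W^j$ of $2^{j-1}M_j$ unit vectors in $\mathbb R^{d_j}$ whose pairwise inner products are at most $\tau_j^2/4$ in absolute value. Partition it into sets $W_a$ of size $M_j$, one for each node $a$ of depth $j-1$.

A decision $u$ consists of $y\in[-1,1]$ and $x_j,z_j\in\mathbb B^{d_j}$ for $1\le j\le J$. When $J=0$ its dimension is $1$. Otherwise its dimension is
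$$1+2\sum_jd_j\le1+C\sum_{j\le J}j^8\big(j+\varepsilon^2Nj^{16}2^{-j}\big)\le1+C(J^{10}+c_0^2s)\le s,$$
provided that $s_0$ is large and $c_0$ is small.

A scenario $\xi$ consists of a time $t$, a sign $\sigma_0\in\{-1,1\}$, and one further item for each $j$. Let $a$ be the node of depth $j-1$ that contains $t$.

- If $t\in a^-$, the item is a family of signs $(\sigma_w)_{w\in W_a}$, and we put
$$\ell_j=\tau_j^3\sum_{w\in W_a}\big(\langle w,x_j\rangle-2\tau_j-\tau_j\sigma_w\langle w,z_j\rangle\big)_+.\tag{4.2}$$
- If $t\in a^+$, the item is a vector $w\in W_a$, and we put
$$\ell_j=-\tau_j\langle w,x_j\rangle.\tag{4.3}$$

With $p(u)=\max(|y|,\|z_1\|,\dots,\|z_J\|)$, the loss is the convex function
$$\ell(u;\xi)=-\sigma_0y+\sum_{j=1}^J\ell_j+\frac\varepsilon{10}\,p(u).$$

Call $w\in W^j$ *active* at $x_j$ if $\langle w,x_j\rangle>\tau_j$. Inactive vectors contribute zero to (4.2), whatever $z_j$ is. If $k$ vectors are active, the squared norm of their sum lies between $k^2\tau_j^2$ and $k+k^2\tau_j^2/4$. Hence $k\le4/(3\tau_j^2)$, and
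$$\text{the Gram matrix of the active vectors has all its eigenvalues in }[2/3,4/3].\tag{4.4}$$
So every signed sum of distinct active vectors has norm at most $2/\tau_j$. It follows that (4.2) is $2\tau_j^2$-Lipschitz in each of $x_j$ and $z_j$.

Consequently $\ell$ is $2$-Lipschitz in $y$, and $2\tau_j$-Lipschitz in each of $x_j$ and $z_j$. In the coordinates $(y,\sqrt{\tau_j}x_j,\sqrt{\tau_j}z_j)$, the feasible set has radius at most $2$, and the loss is $3$-Lipschitz by the Cauchy–Schwarz inequality.

We now define the laws. In all of them, the time component of $\xi^t$ is $t$.

*The laws $Q_\theta$.* The parameter $\theta$ specifies a vector $w_a\in W_a$ for each non-leaf $a$ and a sign $\theta_b$ for each leaf $b$. Every sample in $a^+$ carries the vector $w_a$. All signs in the samples are independent. For $t\in a^-$, with $a$ of depth $j-1$, the sign $\sigma^t_{w_a}$ has mean $\beta_j$. For $t\in b$, the sign $\sigma_0^t$ has mean $\varepsilon\theta_b$. All other signs are fair. Let $\mathcal P_\theta$ be the convex hull of the $N$ marginal laws. The samples are independent, so $Q_\theta\in\mathcal Q_N(\mathcal P_\theta)$.

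*The law $Q_0$.* All signs are independent and fair. For $a$ of depth $j-1$ and $w\in W_a$, let
$$\Lambda_w=\prod_{t\in a^-}(1+\beta_j\sigma_w^t).$$
Once the times in $a^-$ have passed, draw $w_a\in W_a$ with probabilities proportional to $\Lambda_w$, using fresh randomness. Every sample in $a^+$ carries this vector. Let $\mathcal P_0$ be the set of laws on $\Xi$ that are invariant under reversing all signs. The signs in $\xi^t$ are independent of the past and of the vectors in $\xi^t$, taken together. Hence $Q_0\in\mathcal Q_N(\mathcal P_0)$.

### 4.2 Analysis

**Lemma 4.2.** *The average $\bar Q$ of the laws $Q_\theta$ is within total variation distance $1/2$ of $Q_0$.*

*Proof.* Consider the joint law of all sample signs and all vectors $w_a$. Its likelihood ratio under the two models is $\prod_a\bar\Lambda_a\prod_b\bar\Lambda_b$, where $a$ runs over non-leaves, $b$ runs over leaves, and
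$$\bar\Lambda_a=\frac1{|W_a|}\sum_{w\in W_a}\Lambda_w,\qquad\bar\Lambda_b=\frac12\sum_{\pm}\prod_{t\in b}(1\pm\varepsilon\sigma_0^t).$$
The factors involve disjoint sets of signs, so they are independent under $Q_0$. For $a$ of depth $j-1$,
$$E_{Q_0}\bar\Lambda_a^2\le1+(1+\beta_j^2)^{|a^-|}/M_j\le1+2^{-2j-2}.$$
For a leaf $b$,
$$E_{Q_0}\bar\Lambda_b^2=\sum_{k\ge0}\binom{|b|}{2k}\varepsilon^{4k}\le\exp\big(\varepsilon^4|b|(|b|-1)/2\big).$$
There are $2^{j-1}$ nodes of depth $j-1$, and $|b|-1\le N2^{-J}$. By (4.1), the second moment of the likelihood ratio is at most $e^{1/8+1/8}$. The distance is therefore at most $\frac12(e^{1/4}-1)^{1/2}<\frac12$. □

**Lemma 4.3.** *If $p(u)\le1/4$, then $\Gamma_{\mathcal P_\theta}(u)\ge3\varepsilon/10$ for every $\theta$.*

*Proof.* We modify $u$ so that the expected loss of every sample under $Q_\theta$ falls by at least $3\varepsilon/10$. We walk from the root to a leaf. At step $j$ we are at a node $a$ of depth $j-1$, and we change only $x_j$ or $z_j$. Write $\tau=\tau_j$.

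*Case 1: $\langle w_a,x_j\rangle\ge3\tau$.* By (4.4), there is a vector $e$ with $\|e\|\le3/4$ and $\langle w_a,e\rangle=1/2$ that is orthogonal to all other active vectors in $W^j$. Replace $z_j$ by $z_j+e$, which is feasible because $\|z_j\|\le1/4$.

In (4.2), only the term of $w_a$ changes, and this term is affine in $z_j$ on the unit ball. So the expectation of $\ell_j$ falls by $\tau^4\beta_j/2=\varepsilon$ for $t\in a^-$, and is unchanged for all other $t$. Move to $a^+$.

*Case 2: $\langle w_a,x_j\rangle<3\tau$.* Let $\delta=2\varepsilon/\tau$, so that $\delta\le\tau$. Replace $x_j$ by the projection of $x_j+\delta w_a$ onto the unit ball. Since $\|x_j+\delta w_a\|^2\le1+7\tau\delta$, the projection moves this point by at most $4\tau\delta$.

For $t\in a^+$, the term $\ell_j$ falls by at least $\tau\delta(1-4\tau)\ge\varepsilon$. A term (4.3) of another node rises by at most $\tau(\tau^2\delta/4+4\tau\delta)\le5\tau^2\delta$. A term (4.2) rises by at most $2\tau^2\delta$, because $x_j$ moves by at most $\delta$. So $\ell_j$ rises by at most $10\tau\varepsilon$ for every $t$. Move to $a^-$.

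On reaching a leaf $b$, replace $y$ by $y+\theta_b/2$. The expectation of $-\sigma_0y$ falls by $\varepsilon/2$ for $t\in b$, and rises by at most $\varepsilon/2$ for all other $t$.

Each $t\notin b$ leaves the walk at some step and gains $\varepsilon$ at that step. Together with the change in $y$, every $t$ therefore gains at least $\varepsilon/2$. The increases in Case 2 total at most $10\varepsilon\sum_j\tau_j\le\varepsilon/10$. The term $\varepsilon p(u)/10$ rises by at most $\varepsilon/10$. The claim follows from (2.1). □

*Proof of Theorem 4.1.* Reversing all signs in $\xi$ has the same effect on the loss as reversing $(y,z_1,\dots,z_J)$. So for $P\in\mathcal P_0$, the function $F_P-\varepsilon p/10$ is convex and even in these variables. Setting them to zero shows that $\Gamma_{\mathcal P_0}(u)\ge\varepsilon p(u)/10$. This is at least $\varepsilon/40$ when $p(u)>1/4$. Lemmas 4.2, 4.3 and 2.6 complete the proof. □

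## 5 Lower bounds in high dimension

Throughout this section $N\ge3$, and $\Xi$ is the set of nonempty sign strings of length at most $N$. For $h\in\Xi$, let $h'$ be $h$ with its last sign reversed. For $\omega\in\{-1,1\}^N$, let $\omega|t$ be its prefix of length $t$.

Under $Q_\omega$ the sample is deterministic, with $\xi^t=\omega|t$. Let $\mathcal P_\omega$ be the set of all laws on the prefixes of $\omega$, so that $Q_\omega\in\mathcal Q_N(\mathcal P_\omega)$. Let $Q_0$ be the average of the $Q_\omega$, and let $\mathcal P_0$ be the set of laws invariant under $h\mapsto h'$. Then $Q_0\in\mathcal Q_N(\mathcal P_0)$. The distance in Lemma 2.6 is zero, so it remains to design a loss that separates the gaps.

### 5.1 Convex Lipschitz losses

The main part of the loss rewards a decision for using directions that first appear late in the sample. Those directions encode the earlier signs. A decision that uses them can be improved on the earlier samples by moving one extra coordinate $y$, whereas $\mathcal P_0$ requires $y=0$.

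Let $L$ be the least integer with $L^L\ge N$, so that $L\asymp\log N/\log\log N$. Put
$$\zeta=1/100,\qquad\eta=\zeta/L,\qquad\rho=43\eta\sqrt L.$$
For $1\le j\le L$, cut $\{1,\dots,N\}$ into consecutive intervals of length $L^{L-j}$, the last possibly shorter. These are the *nodes* of level $j$. Nodes of different levels are regarded as distinct, and their total number is $\nu\le2N+L\le3N$. Let $b(a)$ be the first time in the node $a$, and let $a(t,j)$ be the node of level $j$ containing $t$.

For $x\in\mathbb R^\nu$, indexed by the nodes, write $\bar x_a=\min(x_a,\rho)$ and define
$$A_{t,j}(x)=-40\eta j-\bar x_{a(t,j)}-\frac1{\sqrt L}\sum_{i=j}^L\bar x_{a(t,i)},\qquad B_t(x)=\max_{1\le j\le L}A_{t,j}(x).$$
The function $B_t$ is convex, $2$-Lipschitz, and nonincreasing in each coordinate. It is a variant of Nemirovski's staircase function [12]. The truncation and the added sum allow it to have $L$ steps of height of order $1/L$ inside the unit ball. Also put
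$$\varphi_t(x)=\max_{b(a)\ge t}|x_a|,\qquad\psi_t(x)=\Big(\sum_{b(a)\ge t}x_a^2\Big)^{1/2},\qquad\varphi_{N+1}=\psi_{N+1}=0.$$

**Lemma 5.1.** *For each $x\in\mathbb B^\nu$ there is $x'\in\mathbb B^\nu$ such that, for every $t\le N$,*
$$\varphi_t(x')\le\varphi_t(x)+\eta,\qquad\psi_t(x')\le\psi_t(x)+\zeta,\tag{5.1}$$
*and at least one of the following holds:*

*(i) $\psi_t(x)\ge13\zeta$ and $B_t(x')\le B_t(x)+2$;*

*(ii) $\varphi_t(x)\ge13\eta$ and $B_t(x')\le B_t(x)$;*

*(iii) $B_t(x')\le B_t(x)-\eta$.*

*Proof.* Let $t_1$ be the first $t\le N+1$ with $\psi_t(x)<13\zeta$. Let $t_2$ be the first $t\ge t_1$ with $\varphi_t(x)<13\eta$. Define
$$\tilde x_a=\begin{cases}0,&\text{if }a\text{ ends before }t_1,\\ \min((x_a)_+,\rho),&\text{if }b(a)<t_1\text{ and }t_1\in a,\\ x_a,&\text{if }b(a)\ge t_1.\end{cases}$$
Both $|\tilde x_a|$ and $|\tilde x_a-x_a|$ are at most $|x_a|$. Hence $B_t(\tilde x)\le B_t(x)+2$ for all $t$. For $t\ge t_1$, no truncated coordinate used by $B_t$ has decreased, so $B_t(\tilde x)\le B_t(x)$. At most $L$ nodes are of the second kind, so $\|\tilde x\|\le\rho\sqrt L+13\zeta=56\zeta$.

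If $t_2=N+1$, let $S$ be empty. Otherwise let $S$ consist of all nodes of level $1$ and all children of the nodes $a(t_2,j)$, $j<L$. Then $|S|\le L^2$. Put $x'=\tilde x+\eta\mathbf 1_S$. Since $\|\eta\mathbf 1_S\|\le\zeta$, we have $\|x'\|\le57\zeta<1$, and (5.1) holds. By monotonicity of $B_t$, (i) holds for $t<t_1$ and (ii) holds for $t_1\le t<t_2$.

It remains to prove (iii) for $t\ge t_2$. Let $j_0$ be the first level at which $a(t,j)\ne a(t_2,j)$, with $j_0=L$ if $t=t_2$. Then $a(t,j)\in S$ for $j\le j_0$, and $b(a(t,j))\ge t_2$ for $j\ge j_0$.

Write $q_j=\min(\tilde x_{a(t,j)},\rho)$. We have $|q_j|<13\eta$ for $j\ge j_0$, and
$$A_{t,j+1}(\tilde x)-A_{t,j}(\tilde x)=-40\eta+q_j-q_{j+1}+q_j/\sqrt L\qquad(j<L).\tag{5.2}$$
We check that $A_{t,j}(x')\le B_t(\tilde x)-\eta$ for each $j$, recalling that $A_{t,j}(x')\le A_{t,j}(\tilde x)$.

- If $j>j_0$, then (5.2) gives $A_{t,j}(\tilde x)\le A_{t,j-1}(\tilde x)-\eta$.
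- If $j\le j_0$ and $q_j\le\rho-\eta$, then passing to $x'$ raises $q_j$ by $\eta$. So $A_{t,j}(x')\le A_{t,j}(\tilde x)-\eta$.
- If $j\le j_0$ and $q_j>\rho-\eta$, then $j<j_0\le L$. The right side of (5.2) is at least $-40\eta-\eta+42\eta$. So $A_{t,j}(\tilde x)\le A_{t,j+1}(\tilde x)-\eta$.

This proves (iii). □

The next lemma embeds the coordinates in a way that depends on the history.

**Lemma 5.2.** *Let $d\ge240N/\eta^2$. There are $d\times\nu$ matrices $T_\omega$, $\omega\in\{-1,1\}^N$, with orthonormal columns and the following properties.*

*(a) Column $a$ of $T_\omega$ depends only on $\omega|b(a)$.*

*(b) If $\omega$ and $\tilde\omega$ first differ at time $t$, then $\psi_t(T_{\tilde\omega}^\top T_\omega x)\le\eta$ for all $x\in\mathbb B^\nu$.*

*Proof.* Process the strings in order of length. At a string of length $t$, use fresh randomness to choose the columns with $b(a)=t$. Take them to be a uniformly random orthonormal frame, orthogonal to the columns chosen at the proper prefixes of that string. This gives (a).

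Let $\omega$ and $\tilde\omega$ first differ at $t$. Fix unit vectors $p,q\in\mathbb R^\nu$, with $p$ supported on $\{a:b(a)\ge t\}$. Given $T_\omega$, the vector $T_{\tilde\omega}p$ is uniform on the unit sphere of the orthogonal complement of the shared columns. That complement has dimension at least $d-\nu\ge d/2$. Hence
$$\Pr\big(\langle T_{\tilde\omega}p,T_\omega q\rangle\ge\eta/2\big)\le e^{-d\eta^2/16}\le e^{-15N}.$$
By Proposition 2.5(b) and a union bound, (b) fails with probability at most $4^N81^{3N}e^{-15N}<1$. □

**Theorem 5.3.** *If $s-1\ge240N/\eta^2$, then $R(N,s)\ge c/L$.*

*Proof.* Let $d=s-1$. A decision is $u=(z,y)\in\mathbb B^d\times[-1,1]$. For a string $h$ of length $t$, define the convex $1$-Lipschitz functions
$$\varphi_h(z)=\max_{\omega:\ \omega|t=h}\varphi_t(T_\omega^\top z),\qquad\psi_h(z)=\max_{\omega:\ \omega|t=h}\psi_t(T_\omega^\top z).$$
Put $B_h(z)=B_t(T_\omega^\top z)$ for any $\omega$ extending $h$. This is well defined by Lemma 5.2(a). Let
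$$H(p,p',y)=(p-8-7y)_++(p'-8+7y)_+,$$
and define
$$\ell(z,y;h)=B_h(z)+\eta H\Big(\frac{\varphi_h(z)}\eta,\frac{\varphi_{h'}(z)}\eta,y\Big)+H\Big(\frac{\psi_h(z)}\zeta,\frac{\psi_{h'}(z)}\zeta,y\Big)+\frac\eta2|y|.$$
The function $H$ is convex, and is nondecreasing in its first two arguments. So the loss is convex. It is also $250$-Lipschitz.

We have $H(p,p',y)=H(p',p,-y)$. Thus, for $P\in\mathcal P_0$, the function $F_P(z,y)-\eta|y|/2$ is convex and even in $y$. Comparison with $(z,0)$ gives
$$\Gamma_{\mathcal P_0}(z,y)\ge\eta/14\qquad\text{if }|y|\ge1/7.\tag{5.3}$$

Now let $|y|<1/7$ and fix $\omega$. Apply Lemma 5.1 to $x=T_\omega^\top z$, and put $z'=T_\omega x'$. We compare $(z,y)$ with $(z',1)$ at each prefix $h=\omega|t$.

Suppose that $\tilde\omega\ne\omega$ first differs from $\omega$ at time $r$. By Lemma 5.2, the vector $T_{\tilde\omega}^\top z'$ agrees with $x'$ on the nodes with $b(a)<r$, and its remaining part has norm at most $\eta$. Extensions of $h'$ have $r=t$, and extensions of $h$ have $r>t$. Together with (5.1) and $\eta\le\zeta$, this gives
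$$\varphi_h(z')\le\varphi_t(x)+2\eta,\quad\varphi_{h'}(z')\le\eta,\quad\psi_h(z')\le\psi_t(x)+2\zeta,\quad\psi_{h'}(z')\le\zeta.$$
On the other hand, $\varphi_h(z)\ge\varphi_t(x)$ and $\psi_h(z)\ge\psi_t(x)$.

Let $q$ be either $\varphi_t(x)/\eta$ or $\psi_t(x)/\zeta$. The corresponding value of $H$ is at least $(q-9)_+$ at $(z,y)$, and at most $(q-13)_+$ at $(z',1)$. So it never rises, and it falls by at least $4$ if $q\ge13$.

In the three cases of Lemma 5.1, the sum of the first three terms of the loss therefore falls by at least $2$, $4\eta$ and $\eta$, respectively. The last term rises by at most $\eta/2$. By (2.1), $\Gamma_{\mathcal P_\omega}(z,y)\ge\eta/2$. Combining this with (5.3) and Lemma 2.6 proves the theorem. □

We can now collect the bounds.

**Theorem 5.4.** *Let $N\ge3$ and $s\ge1$. Then*
$$R(N,s)\le C\min\Big\{\sqrt{\frac sN},\ \frac{\log\log N}{\log N}\Big\}.$$
*Moreover:*

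*(a) if $s\le N/(\log N)^{16}$, then $R(N,s)\ge c\sqrt{s/N}$;*

*(b) if $s\ge N(\log N)^2$, then $R(N,s)\ge c\log\log N/\log N$;*

*(c) between these ranges, $R(N,s)\ge c(\log N)^{-8}$.*

*Proof.* The upper bound follows from Theorem 3.1 with $m=1$ and Theorem 3.2. Parts (a) and (c) follow from Theorem 4.1, since $\log2s\le C\log N$ in those ranges.

As $L=o(\log N)$, Theorem 5.3 gives (b) for all $N$ above an absolute constant. For the remaining $N$, use $R(N,s)\ge R(N,1)\ge c/\sqrt N$. □

### 5.2 Smooth and strongly convex losses

For the quadratic loss in Remark 2.2, the sample mean has expected gap at most $1/(4N)$ in every dimension, by orthogonality of martingale differences. The next theorem shows that this fails badly for losses with condition number at most $3$. Its proof uses the square-root factorization of the summation matrix, familiar from private counting [9].

**Theorem 5.5.** *Let $N\ge3$, $s=2^{N+1}-1$ and $U=\mathbb B^s$. There is a loss that is $1$-strongly convex, has $3$-Lipschitz gradient and is $4$-Lipschitz on $U$, for which every rule satisfies*
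$$\sup_{\mathcal P}\hat E_N(\Gamma_{\mathcal P}(\hat u))\ge c(\log N)^{-2}.$$

*Proof.* Write $u=(x,y)\in\mathbb R^\Xi\times\mathbb R$, and let $(e_h)$ be the standard basis of $\mathbb R^\Xi$. Let $\Pi_h$ be the projection onto the coordinates of $h$ and its extensions.

Let $\alpha_k=\binom{2k}k4^{-k}$ be the Taylor coefficients of $(1-r)^{-1/2}$. They satisfy $\sum_{i=0}^k\alpha_i\alpha_{k-i}=1$ and $\alpha_k^2\le1/(k+1)$. So $Z=\sum_{k<N}\alpha_k^2\le1+\log N$. For $h$ of length $t$, put
$$\mu_h=Z^{-1/2}\sum_{r=1}^t\alpha_{t-r}e_{h|r},\qquad\text{so that }\|\mu_h\|\le1.$$

Let $D(p,y)$ be half the squared distance from $(p,y)$ to the cone $\{(p,y):\|p\|\le y\}$. It is convex and has a $1$-Lipschitz gradient, and $\nabla D(p,0)=(p/2,-\|p\|/2)$. Define
$$\ell(x,y;h)=\tfrac12\|x-\mu_h\|^2+\tfrac12y^2+D(\Pi_hx,y)+D(\Pi_{h'}x,-y).$$
This loss is $1$-strongly convex with $3$-Lipschitz gradient, and its gradient at the origin is $(-\mu_h,0)$. Hence it is $4$-Lipschitz on $U$, and the unconstrained minimizer of every $F_P$ lies in $U$.

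For $P\in\mathcal P_0$, the function $F_P-y^2/2$ is convex and even in $y$. Thus $\Gamma_{\mathcal P_0}(x,y)\ge y^2/2$.

Now let $P=\sum_t\lambda_t\delta_{\omega|t}\in\mathcal P_\omega$ and $\mu=\sum_t\lambda_t\mu_{\omega|t}$. The vector $Z^{-1/2}\sum_{r=t}^N\alpha_{r-t}e_{\omega|r}$ lies in the range of $\Pi_{\omega|t}$ and has norm at most $1$. Its inner product with $\mu_{\omega|k}$ is $1/Z$ for $k\ge t$, and zero for $k<t$. Therefore
$$\sum_t\lambda_t\|\Pi_{\omega|t}\mu\|\ge\frac1Z\sum_{t\le k}\lambda_t\lambda_k\ge\frac1{2Z}.$$

Define $x^\circ$, supported on the prefixes of $\omega$, by
$$\langle x^\circ,e_{\omega|r}\rangle=\frac{\langle\mu,e_{\omega|r}\rangle}{1+\frac12\sum_{t\le r}\lambda_t}.$$
We have $\Pi_{h'}x^\circ=0$ for every prefix $h$ of $\omega$. It follows that $\nabla F_P(x^\circ,0)=(0,-q)$, where
$$q=\frac12\sum_t\lambda_t\|\Pi_{\omega|t}x^\circ\|\ge\frac13\sum_t\lambda_t\|\Pi_{\omega|t}\mu\|\ge\frac1{6Z}.$$
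Convexity gives $F_P(x,y)\ge F_P(x^\circ,0)-qy$. Smoothness gives $\min_UF_P\le F_P(x^\circ,0)-q^2/6$. If $|y|\le1/(72Z)$, then $|y|\le q/12$, and so
$$F_P(x,y)-\min_UF_P\ge q^2/12\ge1/(432Z^2).$$
This holds for all $\omega$ and all $P\in\mathcal P_\omega$. If instead $|y|>1/(72Z)$, then $\Gamma_{\mathcal P_0}(x,y)\ge c/Z^2$. Lemma 2.6 completes the proof. □

## 6 Conclusion

Replacing classical independence by Peng's independence leaves the rate in the law of large numbers unchanged, but it changes the sample complexity of convex Lipschitz optimization. This is so even when a decision only has to be nearly optimal for one distribution in the ambiguity set. For $s\le N/(\log N)^{16}$, the minimax error has order $\sqrt{s/N}$, and the scheme (1.2) with fixed $m$ attains it. For $s\ge N(\log N)^2$, it has order $\log\log N/\log N$, and groups of a random size attain it.

Two questions remain open. One is the exact order between these ranges. The other is the exact dimension-free rate for smooth, strongly convex losses, which our bounds place between $(\log N)^{-2}$ and $\log\log N/\log N$.
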